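# Redundancy Thresholds for Failure-Resilient Multi-Robot Coordination under $k$-Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient $k$-connected submodular maximization, each of $N$ robots chooses among at most $D$ trajectories, and the team must stay connected and valuable after any $k-1$ failures. We show that achieving any positive approximation ratio is NP-hard, even in the plane. We then determine how much redundancy removes this obstacle. The output must satisfy the original constraints exactly, but it is compared with the best plan that survives $K-1$ failures, and a $K$-connected initial formation is given.

For arbitrary communication graphs in which designated robots may stay undeployed, with $D\ge2$ fixed and $K\gg\log N$, there is a sharp threshold at $K/k=D^2$. Below it, any positive ratio is NP-hard. Above it, a randomized polynomial-time algorithm achieves a constant ratio, which tends to $1-1/e$ as $K/k$ grows. If all robots must be deployed, the threshold lies between $(D-1)(D-2)$ and $D^2$.

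For planar disk graphs, $K=O(\varepsilon^{-1}D(k+\log(D/\varepsilon)))$ suffices for ratio $1-1/e-\varepsilon$ at every team size, while any positive ratio is NP-hard when $K<\lfloor (D-1)/2\rfloor k$. The algorithms need no curvature assumption. The lower bounds use trajectories of unrestricted length.

## I. Introduction

Robot teams that track targets or survey an area often plan by listing a few trajectories per robot and choosing one from each list. The value of the joint choice is typically monotone and submodular. In the absence of other requirements, a $1-1/e$ fraction of the optimum can then be found efficiently [2].

Losing a robot removes both its measurements and its ability to forward messages. Hwang et al. [1] recently combined the two effects in one problem: maximize the value left after $\beta$ adversarial removals, subject to $k$-vertex-connectivity with $k=\beta+1$. Their bound contains a factor $\rho$ that is measured during the run and can be zero. They leave open how to obtain an unconditional guarantee.

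We show that the problem as posed has no such guarantee unless P = NP. We therefore ask whether an efficient planner that protects against $k-1$ failures can compete with an optimal planner that protects against $K-1$. We call $K/k$ the *redundancy*. Only the benchmark changes: the output uses the given robots, trajectories and radio range.

The answer depends on the number $D$ of trajectories per robot. A link needs two robots to choose correctly, and blind guessing achieves this with probability $1/D^2$. When obstacles can block arbitrary links, no efficient method tolerates less redundancy than guessing does. In the open plane, the two ends of a link can be coordinated, and the required redundancy drops to order $D$.

Our contributions are as follows.

- **A sharp threshold for general links.** Fix $D\ge2$, let $K\gg\log N$, and allow designated reserve robots to stay undeployed. Every fixed redundancy above $D^2$ permits a constant ratio, and below $D^2$ any positive ratio is NP-hard. Without reserves, hardness holds below $(D-1)(D-2)$ (Theorems 2(a) and 3(a)).
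- **A linear threshold in the disk model of [1].** For $D\ge5$ and $k\ge\ln D$, redundancy $\Theta(D)$ is necessary and sufficient for a constant ratio, independently of $N$ (Theorems 2(b) and 3(b)).
- **A sharp vertex-sampling theorem.** Keeping each vertex of an $n$-vertex $K$-connected graph with probability $p$ leaves connectivity at least $(1-o(1))p^2K$ with high probability, provided $p^2K\gg\log n$ (Theorem 1). This is what locates the threshold exactly.

## II. Related Work

Three lines of work bear on our results. Table I compares the guarantees for trajectory selection.

**Resilient submodular maximization.** Without failures, $1-1/e$ is attainable over a matroid [2] and is optimal unless P = NP [3]. Worst-case removals were studied under a cardinality constraint in [4], [5] and for robot trajectories in [6]. These papers do not constrain communication.

**Connected selection.** Submodular maximization over connected sets of bounded size is treated in [7], [8], without per-robot choices or failures. Shi et al. [9] give a heuristic for connected trajectory selection. Biniaz et al. [10] choose one point from each pair so as to approximately minimize the range needed for connectivity. The closest work is [1].

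**Connectivity under sampling.** Censor-Hillel et al. [11], [12] proved that vertex sampling retains connectivity $\Omega(p^2K)$ when $p^2K\gg\log n$. Christoph, Hunter and Sudakov [13] reproved this by thinning and sprinkling. Belgi and Nutov [14] obtained the sharp constant when *edges* are sampled. We know of no earlier sharp bound for vertex sampling. Our proof merges components along short paths as in [11], and uses thinning as in [13], [14].

**Table I.** Guarantees with at most one trajectory per robot.

| Work | Connectivity | Failures | Guarantee |
|---|---|---|---|
| Calinescu et al. [2] | none | none | $1-1/e$ |
| Zhou et al. [6] | none | $\beta$ | depends on curvature, $\beta$ and $N$ |
| Shi et al. [9] | $1$ | none | heuristic |
| Hwang et al. [1] | $\beta+1$ | $\beta$ | proportional to the run-dependent $\rho$ |
| This paper, general links, $K\gg\log N$ | $\beta+1$ | $\beta$ | constant fraction of $\mathrm{OPT}_K$ for fixed $K/k>D^2$ |
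| This paper, disk model | $\beta+1$ | $\beta$ | $(1-1/e-\varepsilon)\mathrm{OPT}_K$ for $K\ge C_\varepsilon D(k+\log D)$ |

## III. Problem Formulation

### A. Trajectories and Objective

Each of the $N$ robots $r$ has a set $\mathcal T_r$ of at most $D$ trajectories. These sets are disjoint, and their union is $\mathcal T$. Some robots may be marked as *reserves*; the problem in [1] has none. A *partial selection* contains at most one trajectory of each robot. A *selection* is a partial selection that omits only reserves.

The objective $f:2^{\mathcal T}\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle.

### B. Communication and Failures

The *link graph* $\mathcal G$ on $\mathcal T$ joins two trajectories of different robots if those robots can communicate at their endpoints. We consider two models.

- In the *disk model* of [1], endpoints are rational points in the plane, and they are linked when their distance is at most $r_c$.
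- In the *general model*, $\mathcal G$ is arbitrary. Every such graph arises from line-of-sight communication: place the endpoints in general position and block each unwanted link with a small obstacle.

A vertex set is *$j$-connected* if it has more than $j$ vertices and its induced subgraph stays connected after any fewer than $j$ are deleted. The value of $S$ after $b$ failures is
$$f_b(S)=\min_{B\subseteq S,\ |B|\le b}f(S\setminus B).$$
Throughout, $k=\beta+1$.

### C. Assumptions

**Assumption 1 (Initial formation).** The input includes an integer $K\ge k$ and a $K$-connected selection $P_0$.

For $K=k$, this is the initial connectivity assumption of [1]. As in that paper, connectivity is required only at the endpoints. Our algorithm uses $P_0$ only as a fallback.

### D. Problem Statement and Benchmark

For $j\le K$, let
$$\mathrm{OPT}_j=\max\{f_{j-1}(S): S\text{ is a }j\text{-connected selection}\}.$$

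**Problem 1.** Find a $k$-connected selection $S$ with $f_\beta(S)\ge\alpha\,\mathrm{OPT}_K$, for a ratio $\alpha$ as large as possible.

The benchmark of [1] is $\mathrm{OPT}_k$. The value $\mathrm{OPT}_K$ can be much smaller, and Section V shows that this concession is necessary.

### E. Matroids inside the Feasible Family

The feasible family is not a matroid [1], but parts of it are. A *backbone* is a $k$-connected partial selection $Q$. A trajectory is *allowed* by $Q$ if it belongs to $Q$, or if its robot is unused by $Q$ and it has at least $k$ neighbors in $Q$.

The partial selections of allowed trajectories form a partition matroid $\mathcal M_Q$. Call $Q$ *extendable* if every non-reserve robot has an allowed trajectory.

**Proposition 1 (Survivability).** If $Q$ is extendable, every base of $\mathcal M_Q$ is a $k$-connected selection.

*Proof.* A base contains $Q$ and uses every non-reserve robot. Adding a vertex with $k$ neighbors to a $k$-connected graph keeps it $k$-connected. ∎

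## IV. Methodology and Theoretical Analysis

The algorithm first builds backbones and then optimizes over their matroids. Section IV-B shows what a backbone must satisfy to yield high value. Sections IV-C and IV-D supply such backbones in the two models.

### A. The Algorithm

We use a standard decomposition; compare [15].

**Lemma 1 (Splitting).** Given a graph and $j\ge1$, one can list in polynomial time $j$-connected sets such that every $j$-connected set lies in one of them.

*Proof.* Discard the current set $V$ if $|V|\le j$, and output it if it is $j$-connected. Otherwise a small cut gives proper subsets $V_1,V_2$ with union $V$, with $|V_1\cap V_2|<j$, and with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Every $j$-connected subset lies in $V_1$ or $V_2$, so recurse on both.

The sum of $\max(|V|-j+1,0)$ does not increase in a split. For an $n$-vertex graph, each of the at most $n$ levels therefore has at most $n$ undiscarded sets. ∎

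To handle failures, define for $\tau>0$
$$g_\tau(X)=\min\Big\{\tau,\ \min_{Y\subseteq X}\big[f(X\setminus Y)+\tau|Y|/K\big]\Big\}.$$
The inner minimum is the convolution of $f$ with a nonnegative modular function. Hence $g_\tau$ is monotone and submodular, and it can be evaluated by submodular minimization [16]. By definition,
$$f_\beta(S)\ge g_\tau(S)-\tau\beta/K.\tag{1}$$

**Algorithm 1.** The parameters are $\varepsilon\in(0,1/2]$ and, in the general model, a rational $p\in(0,1/D]$. Put $\delta=\varepsilon/5$.

1. Record $P_0$ with score $0$.
2. Repeat the following $\lceil\delta^{-1}\ln N\rceil$ times.
   - *Stage S1, general model.* Each robot independently proposes at most one trajectory, each with probability $p$. List backbones by applying Lemma 1 to the proposals with $j=k$.
   - *Stage S1, disk model.* Apply Lemma 1 to $\mathcal G$ with $j=K$. For each resulting set, list the $L=\lceil1/\delta\rceil$ backbones of Proposition 3.
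   - *Stage S2.* Consider each extendable listed $Q$ and each positive $\tau=f(\{v\})(1+\delta)^i$, where $v\in\mathcal T$ and $0\le i\le\log_{1+\delta}N$. Maximize $g_\tau$ over $\mathcal M_Q$ with the algorithm of [2], which has expected ratio $1-1/e$. Extend the result to a base, and record it with the right side of (1) as its score.
3. Return the recorded selection with the highest score.

The running time is polynomial in the input size and $1/\varepsilon$. By Proposition 1, the output is always feasible.

### B. From Backbones to Post-Failure Value

Fix a selection $O$ attaining $\mathrm{OPT}_K$.

**Proposition 2 (Value).** Suppose Stage S1 can be coupled with a random set $O'\subseteq O$ that contains each member of $O$ with probability at least $\gamma$. Suppose also that, with probability at least $1-\delta$, some listed backbone $Q$ satisfies:

1. every member of $O$ has at least $k$ neighbors in $Q$;
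2. $Q\cup O'$ is a partial selection.

Then, with probability at least $1-1/N$, the output satisfies
$$f_\beta(S)\ge\big[(1-1/e)\gamma-\beta/K-3\delta\big]\mathrm{OPT}_K.$$

*Proof.* Assume the right side is positive. The number $\mathrm{OPT}_K$ is the value of a set of at most $N$ trajectories. It therefore lies between $f(\{v\})$ and $Nf(\{v\})$ for the best member $v$ of that set. So Stage S2 tries some $\tau$ with $(1-\delta)\mathrm{OPT}_K\le\tau\le\mathrm{OPT}_K$.

For this $\tau$ we have $g_\tau(O)=\tau$. Indeed, $f(O\setminus Y)\ge\tau$ if $|Y|<K$, and $\tau|Y|/K\ge\tau$ otherwise.

Order $O$, and assign to each member its marginal gain under $g_\tau$ over its predecessors. By submodularity, $g_\tau(O')$ is at least the total gain assigned to $O'$. Thus $\mathbb E\,g_\tau(O')\ge\gamma\tau$.

When the two conditions hold, $Q$ is extendable and $O'$ is independent in $\mathcal M_Q$. Let $\xi\in[0,1]$ be the value of $g_\tau/\tau$ found for $Q$, and put $\xi=0$ if there is no such $Q$. Then $\mathbb E\xi\ge(1-1/e)\gamma-\delta$.

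Since $\xi\le1$, we have $\xi\ge\mathbb E\xi-\delta$ with probability at least $\delta$. This occurs in some repetition with probability at least $1-1/N$. That repetition records a score of at least $[(1-1/e)\gamma-2\delta-\beta/K]\tau$, and (1) completes the proof. ∎

### C. Connectivity under Vertex Sampling

Let $G$ be a $K$-connected graph. Call a vertex set $A$ *dominating* if every vertex of $G$, including those in $A$, has a neighbor in $A$. Let $X$ be the set of components of $G[A]$. A set $H\subseteq V(G)\setminus A$ *crosses* $Y\subset X$ if it has a neighbor in a component of $Y$ and a neighbor in a component of $X\setminus Y$.

Thinning individual vertices at rate $s$ keeps an edge with probability only $s^2$, which loses the sharp constant. We instead thin whole bundles of vertices. The reduction that produces them was used for tree packing in [18].

**Lemma 2 (Bundles).** There is a family $\mathcal H(A)$ of disjoint connected subsets of $V(G)\setminus A$ such that every nonempty proper $Y\subset X$ is crossed by at least $K$ of them.

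*Proof.* Assume $|X|\ge2$, and contract each member of $X$ to a terminal. The terminals are pairwise nonadjacent, and no set of fewer than $K$ nonterminals separates two of them. The theorem of Hind and Oellermann [17] says that any edge between nonterminals can be either deleted or contracted while preserving this property.

Repeat until no such edge remains. Each nonterminal now represents a connected set of original vertices, and these sets form $\mathcal H(A)$. Those crossing $Y$ separate $Y$ from $X\setminus Y$, so there are at least $K$ of them. ∎

**Lemma 3 (Merging).** Let $|X|\le n$. Give each member $H$ of a finite family a random graph $\Pi_H$ on $X$ and a uniform arrival time in $[0,1]$, all independent. Let $\Pi(t)$ be the union of the graphs that have arrived by time $t$, and put
$$w_t(Y)=\sum_{H\text{ not arrived by }t}\Pr[\Pi_H\text{ has an edge leaving }Y].$$
Let $s\in(0,1)$, let $\lambda>0$, and let $b\ge1$ be an integer. Consider the event that $\Pi(s)$ is disconnected and $w_t(Y)\ge\lambda$ for all $t\le s$ and all components $Y$ of $\Pi(t)$. Its probability is at most $n^b\exp(-(1-2^{-b})\lambda s)$.

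*Proof.* Let $c_t$ be the number of components of $\Pi(t)$. Put $\Phi_t=c_t^b$ if $c_t\ge2$ and the condition on $w$ has held through time $t$. Otherwise put $\Phi_t=0$. This process never increases.

Condition on a history with $\Phi_t>0$. Each remaining $H$ arrives at rate $1/(1-t)\ge1$, and its graph is independent of the history. If $\Pi_H$ has edges leaving $j_H$ of the components, its arrival lowers $c_t$ by at least $j_H/2$. By concavity, the fraction of $\Phi_t$ that it removes is at least
$$1-\Big(1-\frac{j_H}{2c_t}\Big)^b\ge(1-2^{-b})\frac{j_H}{c_t}.$$
Moreover, $\sum_H\mathbb E j_H=\sum_Yw_t(Y)\ge\lambda c_t$. Hence
$$\frac{d}{dt}\mathbb E\Phi_t\le-(1-2^{-b})\lambda\,\mathbb E\Phi_t.$$
Finally, $\Phi_0\le n^b$, and $\Phi_s\ge1$ on the stated event. ∎

**Theorem 1 (Sharp vertex sampling).** There is an absolute constant $C$ with the following property. Let $G$ be $K$-connected with at most $n$ vertices. Let $0<p\le1$ and $0<\varepsilon\le1/2$, and suppose $\mu:=p^2K\ge C\varepsilon^{-3}\ln n$. Let $W$ contain each vertex independently with probability $p$.

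Then, with probability at least $1-1/n$, every vertex of $G$ has at least $(1-\varepsilon)\mu$ neighbors in $W$, and $W$ is $j$-connected for every positive integer $j\le(1-\varepsilon)\mu$.

Two cliques joined by a matching of size $K$ show that the leading constant is best possible [11].

*Proof.* Put $s=\varepsilon/10$ and $b=\lceil\log_2(1/s)\rceil$, so that $2^{-b}\le s$. All degrees are at least $K$. By the Chernoff bound, every vertex has at least $(1-\varepsilon/2)\mu$ neighbors in $W$, except with probability $ne^{-\varepsilon^2\mu/8}\le1/(2n)$.

Call $W$ *bad* if this degree condition holds but $G[W\setminus Z]$ is disconnected for some $Z\subseteq W$ with $|Z|\le(1-\varepsilon)\mu$. It remains to prove $\Pr[W\text{ bad}]\le1/(2n)$.

For every dominating set $A$, fix a family $\mathcal H(A)$ from Lemma 2. Give its bundles independent uniform arrival times, and call a bundle *late* if it arrives after time $s$. Let $\mathcal L$ be the event that every nonempty proper $Y\subset X$ is crossed by at least $(1-4s)K$ late bundles.

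*Step (i): for fixed $A$, $\Pr[\mathcal L]\ge1/2$.* For this step only, let $\Pi_H$ be the complete graph on the components adjacent to $H$. A bundle that crosses a component of $\Pi(t)$ has not yet arrived, so Lemma 3 applies with $\lambda=K$. Thus a subfamily sampled at rate $s$ leaves some $Y$ uncrossed with probability at most $n^be^{-(1-s)sK}$.

The bundles arriving after time $1-s$ form such a subfamily. Given the set of late bundles, each late bundle belongs to it independently with probability $s/(1-s)$. If $\mathcal L$ fails, the subfamily therefore leaves some $Y$ uncrossed with conditional probability at least
$$\Big(1-\frac{s}{1-s}\Big)^{(1-4s)K}\ge\exp\Big(-\frac{(1-4s)sK}{1-2s}\Big)\ge e^{-(1-2s)sK}.$$
It follows that $\Pr[\text{not }\mathcal L]\le n^be^{-s^2K}\le1/2$.

*Step (ii): an unlikely event.* Form $A$ by keeping each vertex of $W$ independently with probability $s^2$. If $A$ is dominating, draw the arrival times for $\mathcal H(A)$. Now let $\Pi_H$ join two components of $G[A]$ whenever some path between them has all its interior vertices in $H\cap W$. Let $\mathcal F$ be the event that $A$ is dominating, $\mathcal L$ holds, and $\Pi(s)$ is disconnected.

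Given $A$, the other vertices lie in $W$ independently, each with probability at least $(1-s^2)p$. The bundles are disjoint, so the graphs $\Pi_H$ are independent.

Suppose $H$ crosses $Y$. The set $H$ is connected, and each of its vertices has a neighbor in $A$. Hence $H$ contains equal or adjacent vertices $u,v$ such that $u$ is adjacent to a component in $Y$ and $v$ to a component outside $Y$. If both lie in $W$, then $\Pi_H$ has an edge leaving $Y$. This has probability at least $(1-s^2)^2p^2$.

On $\mathcal F$, the condition of Lemma 3 therefore holds with $\lambda=(1-4s)(1-s^2)^2\mu$. We obtain
$$\Pr[\mathcal F]\le n^be^{-(1-6s)s\mu}.\tag{2}$$

*Step (iii): a bad sample makes $\mathcal F$ more likely.* Fix a bad $W$ and its cut $Z$. We impose three conditions in turn.

- The set $A$ misses $Z$. This has probability $(1-s^2)^{|Z|}$.
- The set $A$ is dominating. Every vertex has at least $\varepsilon\mu/2$ neighbors in $W\setminus Z$, so the conditional probability is at least $1-ne^{-s^2\varepsilon\mu/2}\ge1/2$.
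- All bundles meeting $Z$ are late, and $\mathcal L$ holds. At most $|Z|$ bundles meet $Z$, and making them late can only help $\mathcal L$. By Step (i), the conditional probability is at least $(1-s)^{|Z|}/2$.

Under these conditions, domination implies that $A$ meets every component of $G[W\setminus Z]$. Every edge of $\Pi(s)$ comes from a path inside $W\setminus Z$. So $\Pi(s)$ is disconnected, and $\mathcal F$ occurs. Using $(1-s)(1-s^2)\ge e^{-s-3s^2}$ and $|Z|\le(1-10s)\mu$, we get
$$\Pr[\mathcal F\mid W\text{ bad}]\ge\tfrac14e^{-(1-7s)s\mu}.$$
Together with (2), this gives $\Pr[W\text{ bad}]\le4n^be^{-s^2\mu}\le1/(2n)$ for large $C$. ∎

### D. Backbones in the Plane

In the disk model, we express both connectivity and attachment to the backbone as the choice of a matroid base. We then round so that no robot is used twice.

The first lemma handles attachment at the exact radio range. It combines the usual convex approximation of a level in a line arrangement, adapted to circular arcs, with an interval tree.

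**Lemma 4 (Support groups).** Let $X$ and $U$ be nonempty finite multisets of points separated by an axis-parallel line. Suppose each point of $X$ has at least $2m$ points of $U$ within distance $1$. For any integer $h\ge1$, one can find in polynomial time groups of $h$ points of $U$ such that:

1. each point of $U$ lies in at most two groups, and in none unless it is within distance $1$ of a point of $X$;
2. each point of $X$ has at least $m/h-1-\log_2|X|$ groups entirely within distance $1$.

*Proof.* Assume $X$ lies below $U$. Write $X=\{x_1,\dots,x_n\}$ with abscissas $t_1\le\dots\le t_n$. For $u=(u_1,u_2)\in U$, let
$$\phi_u(t)=u_2-\sqrt{1-(t-u_1)^2},$$
with $\phi_u(t)=\infty$ when $|t-u_1|>1$. Then $u$ is within range of $x_i$ exactly when $\phi_u(t_i)$ is at most the height of $x_i$.

At each index $i$, rank $U$ by increasing $\phi_u(t_i)$, breaking ties in a fixed order. The first $2m$ points are within range of $x_i$. Let $I_u$ be the smallest interval of indices containing all those at which $u$ ranks among the first $m$. Every index lies in at least $m$ of these intervals.

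We claim that $u$ is within range of $x_j$ for every $j\in I_u$. Take $i\le j\le l$ such that $u$ is among the first $m$ at both $i$ and $l$. Suppose $u'$ precedes $u$ at $j$.

If $u'_1\ge u_1$, then both functions are finite on $[t_j,t_l]$. They are translates of one convex function, so $\phi_{u'}-\phi_u$ is nonincreasing there, and $u'$ also precedes $u$ at $l$. If $u'_1<u_1$, then symmetrically $u'$ precedes $u$ at $i$. So at most $2(m-1)$ points precede $u$ at $j$, which proves the claim.

Build a balanced binary search tree on the indices. Assign each nonempty $I_u$ to the highest node that it contains. At each node, make two lists of the assigned intervals, one by increasing left end and one by decreasing right end. Cut each list into consecutive groups of $h$, discarding the remainder.

The intervals containing an index $j$ are assigned to the at most $1+\log_2n$ nodes on the path from the root to $j$. At each such node, they form a prefix of one of the two lists. A prefix of length $a$ contains more than $a/h-1$ full groups. Summing over the path gives the bound. ∎

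For rounding we use the following special case of Linhares et al. [19, Theorem 2]. Let $E_1,E_2,\dots$ be subsets of the ground set of a matroid, with each element in at most $j$ of them. If the base polytope has a point $x$ with $x(E_i)\le1$ for all $i$, then one can efficiently find a base with at most $j$ elements in each $E_i$. Related existence results are due to Aharoni and Berger [20].

**Lemma 5 (Conflict-free bases).** Let the ground set of a matroid be a disjoint union of $8\Delta L$ bases. Suppose each element uses one or two robots, and each robot is used by at most $\Delta$ elements. Then one can find in polynomial time $L$ disjoint bases that together use each robot at most once.

*Proof.* Suppose a set is a disjoint union of $td$ bases. On this set, the disjoint unions of $t$ bases are the bases of the $t$-fold union matroid [21]. The constant vector $1/d$ lies in its base polytope.

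Apply the rounding theorem with $t=8L$, $d=\Delta$ and $j=2$, taking one set $E_r$ for the elements that use each robot $r$. This gives $8L$ disjoint bases that together use each robot at most twice.

Join two robots if a remaining element uses both. This graph has maximum degree at most two, so color it properly with three colors. For each color in turn, apply the rounding theorem with $d=2$ and $j=1$ to the robots of that color. Each application halves the number of bases and leaves those robots used at most once. After three applications, $L$ bases remain. ∎

**Proposition 3 (Planar backbones).** In the disk model, let $V\subseteq\mathcal T$ be $K$-connected. For an integer $L\ge1$, put $h=640DL$, and suppose
$$K\ge64h(k+\log_2K).\tag{3}$$
Then one can find in deterministic polynomial time $L$ backbones in $V$ that use disjoint sets of robots, such that every member of $V$ has at least $k$ neighbors in each backbone.

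*Proof.* Scale so that $r_c=1$, and tile the plane with half-open square cells of side $0.7$. Trajectories of different robots that end in the same cell are linked. A disk of radius $1$ meets at most $16$ cells, and a disk of radius $2$ meets at most $49$.

Call a cell *heavy* if it contains at least $K/16$ members of $V$, and *light* otherwise. For $v\in V$ in a heavy cell, let $a(v)$ be that cell. For $v$ in a light cell, let $a(v)$ be a cell containing at least $K/16$ of its neighbors in $V$. In both cases $a(v)$ is heavy.

*Step (i): groups.* In each heavy cell, form $k+1$ disjoint groups of $h$ members of $V$. Next, for each light cell and each heavy cell $c$, consider the members $v$ of the light cell with $a(v)=c$. If there are any, apply Lemma 4 to them and to the members of $V$ in $c$, with $m=\lfloor K/32\rfloor$.

A light cell has fewer than $K/16$ members. By (3), every $v\in V$ now has at least $k+1$ groups in $a(v)$ entirely within range. Each trajectory lies in at most $1+2\cdot15=31$ groups.

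*Step (ii): connectors.* For each pair of distinct heavy cells $c,c'$, choose a maximal matching among the links $vw$ in $V$ with $a(v)=c$ and $a(w)=c'$. Call its edges *connectors*, and regard them as edges $cc'$ of a multigraph $\Gamma$ on the heavy cells. Both $a(v)$ and $a(w)$ meet the disk of radius $2$ about $v$. So each trajectory lies in at most $48$ connectors.

Every cut of $\Gamma$ has at least $K/32$ edges. To see this, split $V$ according to the side containing $a(v)$. Both parts have at least $K/16$ members. By maximality, the ends of the crossing connectors cover all links between the parts. If there were fewer than $K/32$ such connectors, deleting their ends would disconnect $V$ with fewer than $K/16$ deletions.

By the Nash-Williams–Tutte theorem, a $2t$-edge-connected multigraph has $t$ edge-disjoint spanning trees, and they can be found efficiently [21]. By (3), $\Gamma$ has $kh$ such trees. Divide them into $k$ batches of $h$.

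*Step (iii): rounding.* Take the direct sum of the graphic matroids of the $k$ batches and a rank-one uniform matroid on a separate copy of each group. Its ground set is a disjoint union of $h$ bases. A group element uses one robot, and a connector uses two. Each robot is used by at most $\Delta=80D$ elements, and $h=8\Delta L$.

Lemma 5 gives $L$ bases in which no robot appears twice. For each base, let $Q$ consist of its group elements and the ends of its connectors. These sets are partial selections with disjoint sets of robots.

*Step (iv): connectivity.* Every $v\in V$ is within range of $k+1$ members of $Q$ in $a(v)$. At most one of them belongs to the robot of $v$, so $v$ has $k$ neighbors there. In particular, $|Q|>k$.

Delete fewer than $k$ members of $Q$. The survivors in each heavy cell form a nonempty clique, and every surviving $v$ has a neighbor in the clique of $a(v)$. The $k$ spanning trees use disjoint sets of trajectories, so one tree is untouched. Its connectors join all the cliques. Hence $Q$ is $k$-connected. ∎

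### E. Main Theorem

**Theorem 2 (Approximation).** There is an absolute constant $C$ such that the following holds under Assumption 1, with or without reserves, for $0<\varepsilon\le1/2$. In each case, Algorithm 1 returns a $k$-connected selection $S$, and the stated bound holds with probability at least $1-1/N$.

**(a)** In the general model, suppose $0<p\le1/D$ and $p^2K\ge\max\{k/(1-\varepsilon),\ C\varepsilon^{-3}\ln N\}$. Then
$$f_\beta(S)\ge\big[(1-1/e)(1-(D-1)p)-p^2-\varepsilon\big]\mathrm{OPT}_K.$$

**(b)** In the disk model, suppose $K\ge C\varepsilon^{-1}D\,(k+\ln(D/\varepsilon))$. Then
$$f_\beta(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}_K.$$

*Proof.* (a) Let $W$ be the set of proposals. The members of $O$ belong to different robots, so each lies in $W$ independently with probability $p$. Apply Theorem 1 to $\mathcal G[O]$. With probability at least $1-1/N$, the set $O\cap W$ is $k$-connected and contains $k$ neighbors of every member of $O$. Here $1/N\le\delta$, since $N>K\ge C\varepsilon^{-3}\ln N$.

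On this event, Lemma 1 lists a backbone $Q$ with $O\cap W\subseteq Q\subseteq W$. Let $O'$ consist of the members of $O$ whose robots did not propose a different trajectory. Proposition 2 applies with $\gamma=1-(D-1)p$, and $\beta/K\le p^2$.

(b) Here $h=O(D/\varepsilon)$, so the hypothesis implies (3) for large $C$. Lemma 1 lists a $K$-connected set containing $O$. Choose one of its $L$ backbones uniformly at random, and let $O'$ consist of the members of $O$ whose robots it does not use.

Proposition 2 applies with $\gamma=1-\delta$. Also $\beta/K\le\delta$ by (3). The total loss from $1-1/e$ is at most $5\delta=\varepsilon$. ∎

## V. Matching Lower Bounds

In the following instances there is one target. The objective is $1$ if some selected trajectory sees it, and $0$ otherwise.

**Theorem 3 (Hardness).** Under Assumption 1, it is NP-hard to distinguish instances with $\mathrm{OPT}_K=1$ from instances in which every $k$-connected selection has value $0$. This holds in each of the following settings.

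**(a)** The general model with reserves, for any fixed $D\ge2$ and $\sigma<D^2$, on instances with $K\ge\sigma k$ and $k\ge\sqrt N$. Without reserves, the same holds for $D\ge3$ and $\sigma<(D-1)(D-2)$.

**(b)** The disk model without reserves, for any fixed $D\ge5$ and fixed $k\le K<\lfloor(D-1)/2\rfloor k$.

### A. Common Setup

We reduce from a theorem of Guruswami and Lee [22]. For each fixed $q\ge2$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph.

- **Yes:** some $q$-coloring puts all $q$ colors on every edge.
- **No:** every $q$-coloring leaves a monochromatic edge.

Call lists of colors $\Lambda(x)$ *covering* if, for every edge $e$ and color $c$, some $x\in e$ has $c\in\Lambda(x)$. In a No instance, covering lists must include a list with all $q$ colors. Otherwise, giving each vertex a color missing from its list would leave no monochromatic edge.

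To ensure Assumption 1, we add a *home* trajectory to every non-reserve robot in each construction. Home trajectories are linked to each other and to nothing else, and they do not see the target. In the disk model, they end at one distant point.

There will be more than $K$ non-reserve robots, so the home trajectories form a $K$-connected selection. A connected selection of positive value contains none of them.

### B. General Links

*Proof of Theorem 3(a).* Let $d_1=d_2=D$ and $q=d_1d_2$. Identify colors with pairs $c=(i,j)\in[d_1]\times[d_2]$. Let $n$ be the total number of vertices and edges of the hypergraph, which we may assume is large. Put $k=n^2$ and $K=q(k-n)-1$. Create the following robots.

- There are $K+1$ *core* robots with one trajectory each. Only these trajectories see the target.
- For each vertex $x$ and $\ell\in[K]$, a *hub* has trajectories $y(x,\ell,i)$ for $i\in[d_1]$.
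- For each $x$, $\ell$ and $i$, a *leaf* has trajectories $z(x,\ell,i,j)$ for $j\in[d_2]$.
- For each edge $e$ and color $c$, a *checker* has one trajectory.

Hubs and leaves are reserves. We have $N=O(n^3)$, so $k\ge\sqrt N$ and $K\ge\max(1,\sigma)k$ for large $n$. The links are as follows.

- All core and hub trajectories of different robots are linked.
- For $c=(i,j)$, the set $U(x,c)=\{z(x,\ell,i,j):\ell\in[K]\}$ is a clique.
- Each $z(x,\ell,i,j)$ is linked to $y(x,\ell,i)$.
- Checker $(e,c)$ is linked to all of $U(x,c)$ for every $x\in e$.

*Yes case.* If $x$ has color $(i,j)$, select $y(x,\ell,i)$ and $z(x,\ell,i,j)$ for all $\ell$. Also select the core and the checkers.

The core and hubs form a clique of more than $K$ vertices. Each selected $U(x,c)$ is a clique joined to it by a matching of size $K$. Every checker has at least $K$ neighbors in these cliques. The selection is therefore $K$-connected, and it sees the target after any $K-1$ failures.

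*No case.* Suppose $S$ is $k$-connected and has positive value. Then it contains all core and checker trajectories. Put $\Lambda(x)=\{c:S\cap U(x,c)\ne\emptyset\}$. Every checker has a neighbor, so these lists are covering. Some vertex $x$ therefore has a full list.

Say that $\ell$ *supports* $(i,j)$ if $S$ contains both $y(x,\ell,i)$ and $z(x,\ell,i,j)$. Each $\ell$ supports at most one color, because the hub determines $i$ and the corresponding leaf determines $j$.

For each color $c$, the supporting hubs and at most $n$ checkers separate $S\cap U(x,c)$ from the core. So each color has at least $k-n$ supporters. This gives $K\ge q(k-n)$, a contradiction.

*Without reserves.* Take $d_1=D-1$ and $d_2=D-2$. Give each leaf a parking trajectory in the core clique, which it selects in the Yes case if it was previously undeployed. Including homes, every robot has at most $D$ trajectories. Both arguments are unchanged. ∎

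### C. The Disk Model

*Proof of Theorem 3(b).* Let $q=\lfloor(D-1)/2\rfloor$ and $r_c=1.2$. Number the vertex–color pairs $(x,c)$ by the even integers $t(x,c)=2,4,\dots,T$. Each pair has a *relay site* at $(t(x,c),1)$ and an *outpost* at $(t(x,c),2)$. Create the following robots.

- For each integer $0\le t\le T$, there are $K+1$ *spine* robots with one trajectory, ending at $(t,0)$.
- For each vertex $x$, there are $K$ relay robots. Each can reach any of the $q$ relay sites of $x$.
- For each edge $e$ and color $c$, a checker can reach the $2q$ outposts of the pairs $(x,c)$ with $x\in e$.

Including homes, every robot has at most $2q+1\le D$ trajectories. Place the target at the origin, with sensing radius $1/2$. The only other location within range of an outpost is its own relay site.

*Yes case.* Send all relays of $x$ to the site of its color. Send checker $(e,c)$ to the outpost of a vertex of $e$ with color $c$. The spine is $K$-connected, each relay has at least $K$ spine neighbors, and each checker has $K$ relay neighbors. Hence $\mathrm{OPT}_K=1$.

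*No case.* Suppose a $k$-connected selection has positive value. Let $\Lambda(x)$ contain the colors whose relay sites for $x$ hold at least $k$ robots. The robots at a relay site separate its outpost from the spine, so the checkers force these lists to be covering. But $|\Lambda(x)|\le K/k<q$ for every $x$, a contradiction. ∎

### D. The Thresholds

**Corollary 1.** Assume NP $\ne$ RP, and consider randomized polynomial-time algorithms for Problem 1.

1. In the general model with reserves, fix $D\ge2$ and $\sigma\ge1$. Restrict to instances with $K\ge\sigma k$ and $K\ge C'\ln N$. If $\sigma>D^2$, ratio $1/(8D)$ is attainable for a suitable $C'=C'(D,\sigma)$. If $\sigma<D^2$, no positive ratio is attainable for any constant $C'$.
2. In the disk model, fix $D\ge5$ and $k\ge\ln D$. The least $K$ that permits a positive constant ratio is $\Theta(Dk)$.

*Proof.* For the first part, take $p=1/D$ and a small enough $\varepsilon$ in Theorem 2(a). This suffices because $(1-1/e)/D-1/D^2>1/(8D)$. The upper bound in the second part is Theorem 2(b), and both lower bounds follow from Theorem 3. ∎

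Taking $p$ slightly above $\sigma^{-1/2}$ shows that the attainable ratio in the first part tends to $1-1/e$ as $\sigma\to\infty$.

**Remark 1 (Dependence on team size).** In the general model, $K$ must grow with $N$: the gap problem is NP-hard for every fixed $K\ge k$, already with $D=2$ and reserves.

To see this, keep the core and homes, and take $K$ disjoint copies of a 3-CNF formula. Represent each variable by a reserve with two literal trajectories in the core clique. For each choice of one clause per copy, add a checker linked to the literals of those clauses. A satisfying assignment gives every checker at least $K$ neighbors. If the formula is unsatisfiable, every selection without home trajectories isolates a checker.

**Remark 2 (The original benchmark).** Theorem 3(b) with $K=k$ applies to the problem of [1] for every fixed $\beta$. That paper also assumes positive singleton values. Adding a sufficiently small multiple of $|S|$ to $f$ meets this assumption and keeps the gap as large as desired.

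## VI. Conclusion and Future Work

The redundancy needed for efficient planning is governed by the number of choices per robot. For $K\gg\log N$ and fixed $D$, the threshold is exactly $D^2$ with general links and reserves. In the disk model it has order $D$ once $k\ge\ln D$, regardless of team size.

Several questions remain. Without reserves, the general threshold is known only to lie between $(D-1)(D-2)$ and $D^2$. In the plane, the bounds differ by a factor of order $\log D$ when $k$ is constant. Our reductions use distant endpoints, so short trajectories may permit less redundancy. Finally, the absolute constants in Theorem 2 are large, and reducing them would be necessary for use on small teams.

## References

[1] Y. Hwang, H. Kim, E. Novoseller, G. Shi, and G. S. Sukhatme, "Failure-resilient multi-robot coordination with $k$-connectivity constrained submodular maximization," arXiv:2610.13049, 2026.

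[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[3] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, 1998.

[4] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Math. Program.*, vol. 172, 2018.

[5] V. Tzoumas, K. Gatsis, A. Jadbabaie, and G. J. Pappas, "Resilient monotone submodular function maximization," in *Proc. CDC*, 2017.

[6] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Resilient active target tracking with multiple robots," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[7] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai, "Maximizing submodular set function with connectivity constraint: Theory and application to networks," *IEEE/ACM Trans. Netw.*, vol. 23, 2015.

[8] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," arXiv:2605.30053, 2026.

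[9] G. Shi, I. E. Rabban, L. Zhou, and P. Tokekar, "Communication-aware multi-robot coordination with submodular maximization," in *Proc. ICRA*, 2021.

[10] A. Biniaz, A. Maheshwari, and M. Smid, "Approximating bottleneck spanning trees on partitioned tuples of points," arXiv:2111.05780, 2021.

[11] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," in *Proc. SODA*, 2014.

[12] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, vol. 13, 2017.

[13] M. Christoph, Z. Hunter, and B. Sudakov, "Thinning and sprinkling: From robust sampling to almost Hamiltonicity," arXiv:2609.30165, 2026.

[14] A. Belgi and Z. Nutov, "Preserving node connectivity: Edge sampling, orientations and a question of Lovász," arXiv:2612.34646, 2026.

[15] H. R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congr. Numer.*, vol. 113, 1996. Restated as Theorem 1.3 in C. Chekuri and N. Korula, arXiv:0902.2795.

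[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[17] H. R. Hind and O. Oellermann, as in [15]. For the decomposition in Lemma 1, see D. W. Matula, "$k$-blocks and ultrablocks in graphs," *J. Combin. Theory Ser. B*, vol. 24, 1978.

[18] J. Cheriyan and M. R. Salavatipour, "Packing element-disjoint Steiner trees," *ACM Trans. Algorithms*, vol. 3, 2007.

[19] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," arXiv:1811.09027, 2018.

[20] R. Aharoni and E. Berger, "The intersection of a matroid and a simplicial complex," *Trans. Amer. Math. Soc.*, vol. 358, 2006.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[22] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," in *Proc. SODA*, 2015.

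*Citation note: the reference intended before Lemma 1 is Matula's paper, listed under [17].*
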